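\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\reals{\mathbb{R}}
\def\A{{\cal A}}
\def\V{{\cal V}}
\def\Id{{\rm Id}}
\def\gph{\mathop{\rm gph}\nolimits}
\def\dom{\mathop{\rm dom}\nolimits}
\def\cl{\mathop{\rm cl}\nolimits}
\def\co{\mathop{\rm co}\nolimits}
\def\inte{\mathop{\rm int}\nolimits}
\def\rint{\mathop{\rm rint}\nolimits}
\def\cay{\mathop{\rm Cay}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Generators of nonexpansive flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article proves a nonautonomous counterpart of K\=omura's theorem. Consider an evolution system of nonexpansive maps between closed convex subsets of a separable Hilbert space. If its trajectories are continuous, then, in a moving frame arbitrarily close to the identity, it is generated by a measure and a measurable family of maximal monotone operators. The solutions have generalized bounded variation, and a dense set of them can be made Lipschitz by adding idle coordinates and changing the clock. The generators have the form of Rockafellar's subdifferential formula for integral functionals on continuous functions. In $\reals^d$, we characterize when such an operator is maximal monotone and, for continuously moving domains, when it generates a continuous flow.
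\end{abstract}

\section{Introduction}

Let $H$ be a real separable Hilbert space with inner product $v\cdot w$, and let $D_t$, $t\in T:=[0,1]$, be nonempty closed convex subsets of $H$. A {\em flow} on $D$ is a family of nonexpansive maps $U(t,s):D_s\to D_t$, $s\le t$, such that
\[
U(s,s)=\Id,\qquad U(t,s)U(s,r)=U(t,r),
\]
and such that every {\em trajectory} $[s,1]\ni t\mapsto U(t,s)v$ is continuous. No other regularity in time is required of $U$ or of $D$.

This article asks whether every flow comes from a differential inclusion. For semigroups, the answer is the theorem of K\=omura \cite{kom69} and Crandall and Pazy \cite{cp69}: there is a maximal monotone operator $A$ such that a dense set of trajectories solves $\dot x+A(x)\ni0$. For flows, the literal analogue is false, since translation along a nowhere differentiable curve is a flow. We show that, for a suitable notion of solution, rigid motions and the choice of the clock are the only obstructions.

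The form of the generator is suggested by the theory of integral functionals on continuous functions. Rockafellar \cite{roc71} computed their conjugates, and Perkki\"o \cite{per18} found the exact conditions under which the formula holds. The subgradients at $y$ are then the measures $\theta$ whose absolutely continuous and singular parts with respect to the reference measure $\mu$ satisfy
\begin{align}\label{eq:A}
\begin{split}
d\theta^a/d\mu&\in A(y)\quad\mu\text{-a.e.},\\
d\theta^s/d|\theta^s|&\in N_D(y)\quad|\theta^s|\text{-a.e.}
\end{split}
\end{align}
Here $A_t$ is the subdifferential of the integrand, $D_t=\cl\dom A_t$, and $N$ denotes the normal cone. We allow arbitrary maximal monotone operators $A_t$ in \eqref{eq:A} and study the inclusion obtained by setting $\theta=-dy$.

Our main result, Theorem~\ref{thm:main}, says that {\em every flow is generated by such an inclusion after a continuous rigid change of frame that is arbitrarily close to the identity}. Solutions are taken among the continuous functions of generalized bounded variation, where they are unique. Ordinary bounded variation is not enough, even in $\reals^3$. However, once an idle copy of $\ell^2$ is added to $H$, the frame and the clock can be chosen so that a dense set of trajectories are Lipschitz solutions of $\dot x_t+A_t(x_t)\ni0$, as in K\=omura's theorem. Linear flows have linear generators. Because of the change of frame, the theorem does not contain the autonomous one, and we prove uniqueness of the generator only in $\reals^d$.

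Most of the nonautonomous theory goes in the other direction and constructs a flow from operators with some regularity in time; see \cite{cp72,mor77,vla91,km97} and, more recently, \cite{acm21,cit19}. The correspondences between evolution systems and generators that we know of assume bounded variation \cite{her71}, Lipschitz continuity \cite{nr95}, or continuity of the generator \cite{ktt15}. Evolution semigroups \cite{nic97} need no such assumption, but their generators act on functions of time and need not come from operators $A_t$. We are not aware of an earlier result that produces operators $A_t$ for all flows, even linear ones.

Section~\ref{sec:max} extends the characterization in \cite{per18} from subdifferentials to monotone operators, over compact metric spaces. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:fd} identifies, in $\reals^d$ and for continuous $D$, the inclusions that generate continuous flows, and relates them to the conditions of Section~\ref{sec:max}.

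\section{Inner semicontinuity and maximal monotonicity}\label{sec:max}

In this section, $T$ may be any compact metric space, and $\mu$ is a finite Borel measure on $T$. A {\em monotone integrand} is a family $A=(A_t)_{t\in T}$ of maximal monotone operators on $H$ such that $t\mapsto(\Id+A_t)^{-1}q$ is Borel for every $q\in H$. The sets $D_t:=\cl\dom A_t$ are convex. A set-valued mapping $S$ is {\em inner semicontinuous} (isc) if $\{t\mid S_t\cap O\ne\emptyset\}$ is open for every open $O$. We use Michael's theorem \cite{mic56} in the following form: if $S$ is isc with nonempty closed convex values in a Banach space, then every continuous selection of $S$ on a closed subset of $T$ extends to one on $T$.

For the rest of the section, $H=\reals^d$. Let $C$ be the space of continuous $\reals^d$-valued functions on $T$, let $M=C^*$ be the space of $\reals^d$-valued measures, and let $C(D)$ be the set of $y\in C$ with $y_t\in D_t$ for all $t$. Define $\A:C\rightrightarrows M$ by
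\[
\theta\in\A(y)\iff y\in C(D)\text{ and \eqref{eq:A} holds}.
\]
This operator is monotone. The reference measure can always be enlarged: if $\mu\ll\lambda$, then $\A$ is unchanged when $\mu$ is replaced by $\lambda$, and $A_t$ by $(d\mu/d\lambda)_tA_t$ where the density is positive and by $N_{D_t}$ elsewhere.

Maximality of the analogous operators on $L^2$ is studied in \cite{bc23}, and a realization on $C$ of a single operator $A$ in \cite{rr08}. As in the latter, we use Fitzpatrick's function \cite{fit88}
\[
\varphi_t(v,\xi):=\sup_{(u,\eta)\in\gph A_t}\{v\cdot\eta+u\cdot\xi-u\cdot\eta\}.
\]
It is a convex normal integrand, and $\varphi_t(v,\xi)\ge v\cdot\xi$ with equality exactly on $\gph A_t$. Writing $\sigma$ for the support function, we also have
\begin{equation}\label{eq:rec}
\varphi_t(v,\xi+n)\le\varphi_t(v,\xi)+\sigma_{D_t}(n).
\end{equation}

We need the following result of Marques Alves and Svaiter \cite[Theorems~3.4 and~4.2]{ms08}. Let $X$ be a Banach space and $\Phi$ a proper convex norm-lower semicontinuous function on $X\times X^*$ such that $\Phi(y,\theta)\ge\langle y,\theta\rangle$ everywhere and
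\begin{equation}\label{eq:ms}
\Phi^*(\theta',Y)\ge Y(\theta')\quad\forall(\theta',Y)\in X^*\times X^{**}.
\end{equation}
Then $G:=\{(y,\theta)\mid\Phi(y,\theta)=\langle y,\theta\rangle\}$ is maximal monotone and, for $a,b>0$,
\begin{equation}\label{eq:br}
\Phi(y,\theta)<\langle y,\theta\rangle+ab\implies\exists(\bar y,\bar\theta)\in G:\ \|\bar y-y\|<a,\ \|\bar\theta-\theta\|<b.
\end{equation}

A {\em local pair} on an open set $O\subseteq T$ consists of a bounded continuous selection $y$ of $D$ on $O$ and a $\xi\in L^1(O,\mu)$ with $\xi\in A(y)$ $\mu$-a.e. Let $E_t$ be the set of values $y_t$ of the local pairs defined at $t$.

\begin{theorem}\label{thm:max}
For a monotone integrand on $\reals^d$, the following are equivalent.
\begin{enumerate}
\item $\A$ is maximal monotone.
\item $D$ is isc and $C(D)=\cl\dom\A$.
\item $D_t=\cl\co E_t$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
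Michael's theorem shows that 2 implies 3.

Assume 3. Then $D$ is isc. For $y\in C(D)$, let
\[
\Phi(y,\theta):=\int\varphi(y,d\theta^a/d\mu)d\mu+\int\sigma_D(d\theta^s/d|\theta^s|)d|\theta^s|,
\]
and let $\Phi(y,\theta):=+\infty$ for other $y$. This function is convex, and $\Phi(y,\theta)\ge\langle y,\theta\rangle$ with equality exactly on $\gph\A$. Fatou's lemma, applied to $\Phi-\langle\cdot,\cdot\rangle$, gives lower semicontinuity in norm. Given $y\in C(D)$ and $\epsilon>0$, each $t$ has a neighborhood on which some convex combination of local pairs is within $\epsilon$ of $y$. A partition of unity then gives $(y^0,\xi^0)$ with $\|y^0-y\|\le\epsilon$ and $\Phi(y^0,\xi^0\mu)<\infty$. Thus 1 and, by \eqref{eq:br}, 2 will follow from \eqref{eq:ms}.

Fix $(\theta',Y)$. Replace $\mu$ by $\mu+|\theta'^s|$, and $A_t$ by $N_{D_t}$ on a $\mu$-null set carrying $\theta'^s$. This changes neither $\Phi$ nor condition 3, since the Fitzpatrick function of $N_{D_t}$ equals $\sigma_{D_t}(\xi)$ for $v\in D_t$. We may therefore assume that $\theta'=\xi'\mu$. Let $w\in L^\infty(\mu)$ represent $Y$ on $L^1(\mu)$, and define the concave integrand
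\[
L_t(v,\xi):=v\cdot\xi'_t+w_t\cdot\xi-\varphi_t(v,\xi)-w_t\cdot\xi'_t.
\]
We have $L_t(v,\xi)\le-(w_t-v)\cdot(\xi'_t-\xi)$, with equality on $\gph A_t$. It suffices to show that
\begin{equation}\label{eq:sup}
\sup\Big\{\int L(y,\xi)d\mu\ \Big|\ y\in C(D),\ \xi\in L^1(\mu)\Big\}\ge0.
\end{equation}
Let $n_t$ be $w_t$ minus its projection on $D_t$. Then $n$ is bounded, and \eqref{eq:rec} gives $L(y^0,\xi^0+kn)\ge L(y^0,\xi^0)+k|n|^2$ for $k>0$. So we may assume that $w\in D$ $\mu$-a.e.

By the Lindel\"of property, countably many local pairs suffice in 3. For each rational convex combination $(y,\xi)$ of these, choose a Borel $\zeta$ with $\zeta_t\in A_t(y_t)$ for almost every $t$ at which this set is nonempty. For each integer $k$, replace $\xi$ by $\zeta$ on $\{\zeta\in A(y),\ |\zeta|\le k\}$. This gives countably many pairs $(y^i,\xi^i)$, $i\ge1$, on open sets $O_i$, with $\xi^i$ and $L(y^i,\xi^i)$ integrable. Since $\rint D_t\subseteq\dom A_t$ by \cite[Theorem~12.41]{rw98}, the points $y^i_t$ with $\xi^i_t\in A_t(y^i_t)$ are dense in $D_t$ for almost every $t$. Lemma~\ref{lem:dense} in the appendix now gives $\sup_iL(y^i,\xi^i)\ge0$ $\mu$-a.e.

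We glue the pairs as in \cite{bv88}. Given $\epsilon>0$, choose finitely many disjoint compact sets $K_i\subseteq O_i$ such that $L(y^i,\xi^i)>-\epsilon$ on $K_i$ and the integral of $|L(y^0,\xi^0)|$ outside their union is less than $\epsilon$. Take continuous $\alpha_i:T\to[0,1]$ with disjoint supports contained in $O_i$, and let
\[
(y,\xi):=\sum\alpha_i(y^i,\xi^i)+\Big(1-\sum\alpha_i\Big)(y^0,\xi^0).
\]
Using concavity and letting $\alpha_i$ decrease to the indicator of $K_i$, we see that the supremum in \eqref{eq:sup} is at least $-\epsilon(\mu(T)+1)$. This proves \eqref{eq:sup}.

Finally, assume 1. Let $(y^i,\xi^i)$ be a dense sequence in the nonempty set $\{(y,d\theta^a/d\mu)\mid\theta\in\A(y)\}\subseteq C\times L^1(\mu)$. Lemma~\ref{lem:ext} in the appendix gives a monotone integrand $A'$ with $\xi^i\in A'(y^i)$ $\mu$-a.e.\ and
\[
D'_t:=\cl\dom A'_t=\cl\co\{y^i_t\}\subseteq D_t.
\]
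Thus $A'$ satisfies 3, and it suffices to show that $D'=D$. The graphs of $A'_t$ are closed and $N_{D_t}\subseteq N_{D'_t}$ on $D'_t$, so $\A\subseteq\A'$. By maximality, $\A=\A'$.

Let $(u,\eta)\in\gph A_t$, let $p$ be the projection of $u$ on $D'_t$, and put $n:=u-p$. Given $\epsilon>0$, condition 2 for $A'$ yields $(y,\theta)\in\gph\A'$ with $|y_t-p|<\epsilon$ and $\sigma_{D'_t}(n)-y_t\cdot n<\epsilon^2$. Let $\theta^k:=\theta+kn\delta_t$, where $\delta_t$ is the Dirac measure. By \eqref{eq:rec}, the functional $\Phi'$ associated with $A'$ satisfies $\Phi'(y,\theta^k)<\langle y,\theta^k\rangle+k\epsilon^2$. So \eqref{eq:br} gives $(\bar y,\bar\theta)\in\gph\A$ with $\|\bar y-y\|<\epsilon$ and $\|\bar\theta-\theta^k\|<k\epsilon$. Whether or not $t$ is an atom of $\mu$, \eqref{eq:A} implies
\[
(u-\bar y_t)\cdot\bar\theta(\{t\})\le\mu(\{t\})(u-\bar y_t)\cdot\eta.
\]
Dividing by $k$ and letting first $k\to\infty$ and then $\epsilon\to0$, we get $|n|^2\le0$. Hence $u\in D'_t$.
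\end{proof}

\section{Generators of flows in a Hilbert space}\label{sec:main}

From now on, $T=[0,1]$ and $\mu$ is atomless. In this section, $H$ is any real separable Hilbert space. We first explain what is meant by a solution.

For a compact $K\subseteq T$, let $\V(K)$ be the set of continuous functions $x$ on $K$, real or $H$-valued, for which $K$ is a countable union of compact sets $K_n$ such that $x$ agrees on $K_n$ with a continuous function $x^n$ of bounded variation (BV) on $T$. These are the continuous functions of {\em generalized bounded variation} from the theory of the Denjoy integral \cite[Chapter~VII]{sak37}. The class is stable under sums, products, inner products and $C^1$ functions of finitely many real variables. If countably many compact sets $K_n$ have union $K$, then a continuous function on $K$ that belongs to every $\V(K_n)$ belongs to $\V(K)$.

If a continuous BV function $z$ vanishes on a compact set $K$, then so does the measure $dz$. Indeed, $dz$ gives mass zero to each interval with endpoints in $K$, in particular to each gap of $K$, and hence to $K\cap[a,b]$ for all $a,b\in K$. Thus every $x\in\V(K)$ has a well-defined differential $dx$, equal to $dx^n$ on $K_n$, and the product rule holds. The differential has a density, not necessarily integrable, with respect to some finite atomless measure.

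\begin{definition}
Let $A$ be a monotone integrand, $I\subseteq T$ a compact interval and $\rho$ an atomless $H$-valued measure of finite variation on $I$. A function $x\in\V(I)$ is a {\em solution with forcing $\rho$} if $x_t\in D_t$ for all $t\in I$ and
\[
\rho-dx=\xi\,d\mu+\eta\,d\nu
\]
for a finite measure $\nu\perp\mu$, where $\xi\in A(x)$ $\mu$-a.e.\ and $\eta\in N_D(x)$ $\nu$-a.e. When $\rho=0$, we call $x$ a {\em solution}.
\end{definition}

For BV functions, this is \eqref{eq:A} with $\theta=\rho-dx$. The larger class does not destroy uniqueness. The reason is a classical Baire category argument, which we include.

\begin{lemma}\label{lem:uniq}
If $x$ and $y$ are solutions on $[s,t]$ with forcings $\rho$ and $\rho'$, then
\begin{align}
|x_t-y_t|^2&\le|x_s-y_s|^2+2\int_s^t(x-y)\cdot d(\rho-\rho'),\label{eq:en}\\
|x_t-y_t|&\le|x_s-y_s|+|\rho-\rho'|([s,t]).\label{eq:en2}
\end{align}
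\end{lemma}

\begin{proof}
The function $g:=|x-y|^2-2\int_s^\cdot(x-y)\cdot d(\rho-\rho')$ belongs to $\V([s,t])$, and $dg\le0$ by monotonicity. Let $F$ be the closed set of points that have no neighborhood on which $g$ is nonincreasing. If $F\ne\emptyset$, Baire's theorem gives an open interval $I$ meeting $F$ and a continuous BV function $g^n$ that agrees with $g$ on $F\cap I$. For $a<b$ in $F\cap I$,
\[
g_b-g_a=dg^n(F\cap[a,b])+\sum(g_\beta-g_\alpha)\le0,
\]
where the sum is over the components $(\alpha,\beta)$ of $[a,b]\setminus F$. It follows that $g$ is nonincreasing on $I\cap[s,t]$, a contradiction. Thus $F=\emptyset$, which gives \eqref{eq:en} on every subinterval. In particular, $|x-y|^2$ is BV and $d\sqrt{|x-y|^2+\epsilon}\le d|\rho-\rho'|$ for every $\epsilon>0$, which gives \eqref{eq:en2}.
\end{proof}

\begin{definition}
The pair $(\mu,A)$ {\em generates} a flow $U$ on $D$ if $\cl\dom A_t=D_t$ for all $t$ and if, for every $s$, the trajectory $U(\cdot,s)v$ is a solution for a dense set of $v\in D_s$.
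\end{definition}

By Lemma~\ref{lem:uniq}, every solution is then a piece of a trajectory, and every trajectory is a uniform limit of solutions. In particular, $(\mu,A)$ determines $U$. The lemma also shows that $(\mu,A)$ generates a flow whenever, for every $s$, solutions on $[s,1]$ start from a dense subset of $D_s$.

Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. An {\em $\epsilon$-rotation} is a family $(R_t)_{t\in T}$ of surjective linear isometries of $H$ such that $t\mapsto R_t-\Id$ is continuous in $\|\cdot\|_2$ and $\|R_t-\Id\|_2\le\epsilon$. An {\em $\epsilon$-frame} is a family $Q_tv=R_tv+c_t$, where $R$ is an $\epsilon$-rotation and $c$ is continuous with $|c_t|\le\epsilon$. If $U$ is a flow on $D$, then
\[
U^Q(t,s):=Q_tU(t,s)Q_s^{-1}
\]
is a flow on $QD$.

The distances between the trajectories of a flow are monotone in time, so the inner products of their differences are BV. The next two lemmas transfer this regularity to the trajectories themselves by infinitely many small rotations, somewhat as in the Weyl--von Neumann theorem. Let ${\cal S}$ be the Banach space of skew-adjoint Hilbert--Schmidt operators. For $B\in{\cal S}$, the Cayley transform $\cay B:=(\Id-B)^{-1}(\Id+B)$ is a surjective isometry. It fixes the kernel of $B$, depends continuously on $B$, and satisfies $\|\cay B-\Id\|_2\le2\|B\|_2$.

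\begin{lemma}\label{lem:step}
Let $F\subseteq K\subseteq T$ be compact and $\delta>0$. Let $f^1,\dots,f^k,f$ be continuous and pointwise orthonormal on $K$, with $f^m\in\V(K)$ and $f\in\V(F)$. There is a continuous $B:K\to{\cal S}$ such that
\[
\|B\|_2\le\delta,\qquad B=0\text{ on }F,\qquad Bf^m=0\ \ \forall m,\qquad(\cay B)f\in\V(K).
\]
If $K$ is an interval, $F$ consists of its endpoints and the $f^m$ are BV, then $(\cay B)f$ can be made BV.
\end{lemma}

\begin{proof}
Assume that $\delta\le1$. A Lipschitz partition of unity gives a locally Lipschitz $g$ on $K\setminus F$ with $|g_t-f_t|\le\frac\delta4\min\{1,d(t,F)\}$. Setting $g:=f$ on $F$, we get $g\in\V(K)$. In the case of an interval, let $g$ instead be a piecewise linear interpolation of $f$ with $|g-f|\le\delta/4$. Let $\tilde f$ be the unit vector in the direction of $g-\sum_m(g\cdot f^m)f^m$. Then $\tilde f$ is in $\V(K)$, or BV respectively, $\tilde f=f$ on $F$, and $|\tilde f-f|\le\delta/2$. Define
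\[
Bv:=\frac{(f\cdot v)\tilde f-(\tilde f\cdot v)f}{1+f\cdot\tilde f}.
\]
The first three properties are immediate. Since $B(f+\tilde f)=\tilde f-f$, we have $(\cay B)f=\tilde f$.
\end{proof}

The difficulty in part 1 below is that the dimension spanned by finitely many of the functions may drop on an arbitrary closed set. Michael's theorem lets us extend a rotation off such a set without disturbing the earlier corrections.

\begin{lemma}\label{lem:rot}
Let $u^n:[s_n,1]\to H$, $n\ge1$, be continuous functions whose pairwise inner products $u^m\cdot u^n$, including $|u^n|^2$, are BV where defined. Let $\epsilon>0$.
\begin{enumerate}
\item If $s_n=0$ for all $n$, there is an $\epsilon$-rotation $R$ with $Ru^n\in\V(T)$ for all $n$.
\item If, for every $t$, the vectors $u^n_t$ with $s_n\le t$ are linearly independent, there is an $\epsilon$-rotation $R$ such that every $Ru^n$ is BV.
\end{enumerate}
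\end{lemma}

\begin{proof}
In both parts, we set $R^0:=\Id$ and $R^j:=(\cay B^j)R^{j-1}$, where $B^j:T\to{\cal S}$ is continuous and $\|B^j\|_2\le\delta_j:=2^{-j-1}\epsilon$. Then $R^j$ converges uniformly to an $\epsilon$-rotation $R$.

To prove 1, let $e^n_t$ be the Gram--Schmidt orthonormalization of $u^n_t$, with $e^n_t:=0$ if $u^n_t$ lies in the span of its predecessors. Call a compact set $K$ an {\em $n$-piece} if, for every $m\le n$, the rank of $(u^1_t,\dots,u^m_t)$ is constant on $K$. The ranks are lower semicontinuous, so countably many $n$-pieces cover $T$. On an $n$-piece $K$, each of $e^1,\dots,e^n$ is continuous and is either identically zero or of unit length. Moreover, $u^n=\sum_{m\le n}c^me^m$ on $K$, where the $c^m$ are $C^1$ functions of the inner products and so belong to $\V(K)$.

Choose a sequence $(K_j,n_j)$, where $K_j$ is an $n_j$-piece, with two properties. First, for every $n$, the sets $K_j$ with $n_j=n$ cover $T$. Second, every entry $(K,n)$ with $n>1$ is preceded by $(K,n-1)$. We construct $B^j$ so that
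\begin{equation}\label{eq:ind}
R^je^{n_j}\in\V(K_j)\qquad\text{and}\qquad R^je^{n_i}=R^{j-1}e^{n_i}\text{ on }K_i\text{ for all }i<j.
\end{equation}
This gives $Re^m\in\V(K_j)$ for all $m\le n_j$. Hence $Ru^{n_j}\in\V(K_j)$ for all $j$, which proves 1.

At step $j$, write $(K,n):=(K_j,n_j)$ and $f^m:=R^{j-1}e^m$. If $e^n=0$ on $K$, take $B^j=0$. Otherwise, let
\[
F_m:=\bigcup\{K_i\mid i<j,\ n_i=m\}.
\]
These sets are compact, they decrease in $m$, and only finitely many are nonempty. By induction, $f^m\in\V(F_m)$, and $K\subseteq F_m$ for $m<n$. Apply Lemma~\ref{lem:step} to the nonzero functions among $f^1,\dots,f^{n-1}$, with $f=f^n$, $F=K\cap F_n$ and $\delta=\delta_j$. The resulting $B$ is a selection on $K$ of
\[
\Gamma_t:=\{B\in{\cal S}\mid\|B\|_2\le\delta_j,\ Bf^m_t=0\text{ for all $m$ with }t\in F_m\}.
\]
Indeed, $B_t=0$ if $t\in F_n$, and otherwise $t\in F_m$ only for $m<n$.

The sets $\Gamma_t$ are closed and convex and contain $0$. To see that $\Gamma$ is isc, let $B\in\Gamma_t$, and let $P_r$ be the orthogonal projection on the span of $\{f^m_r\mid r\in F_m\}$. For $r$ close to $t$, $r\in F_m$ implies $t\in F_m$. Since $f^m$ is continuous on $F_m$,
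\[
\|P_rB\|_2^2=\|BP_r\|_2^2=\sum_{m:\,r\in F_m}|Bf^m_r|^2\to0\quad\text{as }r\to t.
\]
Thus $(\Id-P_r)B(\Id-P_r)$, which belongs to $\Gamma_r$, converges to $B$. By Michael's theorem, the selection on $K$ extends to a continuous selection $B^j$ of $\Gamma$ on $T$, and this satisfies \eqref{eq:ind}.

To prove 2, assume that $R^{n-1}u^m$ is BV for all $m<n$. The points $s_m$, $m<n$, divide $[s_n,1]$ into finitely many compact intervals $K$. On each of them, orthonormalize the functions $R^{n-1}u^m$ with $m<n$ and $s_m\le\min K$, followed by $R^{n-1}u^n$. This gives $f^1,\dots,f^k,f$. The $f^m$ are BV, and so are the coordinates of $R^{n-1}u^n$ in this system. The functions $B$ given by the last part of Lemma~\ref{lem:step} vanish at the endpoints of the intervals. They combine into a continuous $B^n$ on $T$ that vanishes on $[0,s_n]$. Then $R^nu^n$ is BV, and $R^nu^m=R^{n-1}u^m$ for all $m<n$.
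\end{proof}

We can now prove the main result. Given a flow $U$ on $D$, let $\hat U(t,s)(v,z):=(U(t,s)v,z)$ be the flow on $D\times\ell^2$ in which the added coordinates stay at rest.

\begin{theorem}\label{thm:main}
Let $U$ be a flow in a real separable Hilbert space $H$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item There exist an $\epsilon$-frame $Q$ in $H$, an atomless probability measure $\mu$ with full support and a monotone integrand $A$ such that $(\mu,A)$ generates $U^Q$.
\item There exist an $\epsilon$-frame $Q$ in $H\times\ell^2$, an increasing homeomorphism $\kappa$ of $T$ with $|\kappa(t)-t|\le\epsilon$ and a monotone integrand $A$ on $H\times\ell^2$ such that the Lebesgue measure and $A$ generate the flow $\hat U^Q(\kappa(t),\kappa(s))$. For every initial time and a dense set of initial values, the trajectories of this flow are Lipschitz and satisfy
\[
\dot x_t+A_t(x_t)\ni0\quad\text{for almost every }t.
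\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first find trajectories $x^n:[s_n,1]\to H$, $n\ge0$, such that
\begin{equation}\label{eq:cast}
D_t=\cl\{x^n_t\mid s_n\le t\}\quad\forall t\in T.
\end{equation}
Let $O$ belong to a countable base of $H$. For each $t<1$ with $D_t\cap O\ne\emptyset$, choose a trajectory that starts at time $t$ and stays in $O$ on an interval $[t,t+\delta_t)$. Countably many of the intervals $(t,t+\delta_t)$ cover their union. The times $t$ outside this union are left endpoints of disjoint intervals, so there are only countably many of them. Collecting the corresponding trajectories for all $O$, and adding a countable dense subset of $D_1$, we get \eqref{eq:cast}. We label them so that $s_0=0$.

The functions $|x^m-x^n|^2$ are continuous and nonincreasing. By polarization, $(x^m-x^0)\cdot(x^n-x^0)$ is BV. So part 1 of Lemma~\ref{lem:rot} applies to
\[
u^n_t:=(t-s_n)(x^n_t-x^0_t)\ \text{ for }t\ge s_n,\qquad u^n_t:=0\ \text{ for }t<s_n.
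\]
Let $R$ be the resulting rotation, choose a piecewise linear $p$ with $|p-Rx^0|\le\epsilon$, and define the $\epsilon$-frame
\begin{equation}\label{eq:Q}
Q_tv:=R_t(v-x^0_t)+p_t.
\end{equation}
The trajectory $y^n:=Qx^n$ of $U^Q$ is continuous and equals $R_tu^n_t/(t-s_n)+p_t$ for $t>s_n$. Hence $y^n\in\V([s_n,1])$.

Let $\nu$ be an atomless probability measure with respect to which every $dy^n$ has a density, and let $\mu:=(1-\epsilon)dt+\epsilon\nu$. Write $dy^n=-\xi^nd\mu$. Since $|y^m-y^n|^2$ is nonincreasing, the product rule gives
\[
(y^m-y^n)\cdot(\xi^m-\xi^n)\ge0\quad\mu\text{-a.e.\ on }[\max\{s_m,s_n\},1].
\]
By Lemma~\ref{lem:ext} and \eqref{eq:cast}, there is a monotone integrand $A$ with $\cl\dom A_t=Q_tD_t$ for all $t$ and $\xi^n\in A(y^n)$ $\mu$-a.e. Every $y^n$ is thus a solution, and 1 follows from \eqref{eq:cast}.

For 2, choose trajectories $\hat x^n=(x^{i(n)},z^n)$ of $\hat U$ such that $\hat x^0=(x^0,0)$, the vectors $z^n$, $n\ge1$, are linearly independent, and $\{z^n\mid i(n)=i\}$ is dense in $\ell^2$ for every $i$. This can be done inductively, since finite dimensional subspaces of $\ell^2$ have empty interior. These trajectories satisfy \eqref{eq:cast} for $D\times\ell^2$, and part 2 of Lemma~\ref{lem:rot} applies to $u^n:=\hat x^n-\hat x^0$. Define $Q$ as in \eqref{eq:Q}. Then every $y^n:=Q\hat x^n$ is BV, so $\nu$ can be chosen with $|dy^n|\le c_n\nu$ for some constants $c_n$. Define $\mu$ as before, and let $\kappa$ be the inverse of $t\mapsto\mu([0,t])$. Then $|\kappa(t)-t|\le\epsilon$ and every $y^n\circ\kappa$ is Lipschitz. The argument of the previous paragraph, applied to these functions and the Lebesgue measure, gives $A$.
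\end{proof}

\begin{corollary}\label{cor:lin}
Assume that $D_t=H$ for all $t$ and that the maps $U(t,s)$ are linear. In both parts of Theorem~\ref{thm:main}, one can then take $Q$ to be an $\epsilon$-rotation and every $-A_t$ to be the generator of a strongly continuous semigroup of linear contractions.
\end{corollary}

\begin{proof}
Take $x^0=0$ and $p=0$ in the above proof. Rational linear combinations of the $y^n$ are trajectories, so their norms are nonincreasing. Thus, outside a Borel null set, the linear span $G_t$ of the pairs $(y^n_t,\xi^n_t)$ is monotone. The map $v+\xi\mapsto v-\xi$, $(v,\xi)\in G_t$, is then a linear contraction. Extend it by continuity, and by zero on the orthogonal complement of its domain, to a contraction $W_t$. The Gram--Schmidt procedure shows that $t\mapsto W_tq$ is Borel. By Minty's theorem, $(\Id+W_t)/2$ is the resolvent of a maximal monotone $A_t$ whose graph is linear and contains $G_t$. Since $\dom A_t$ is dense and orthogonal to $A_t(0)$, the operator $A_t$ is single-valued, and the Lumer--Phillips theorem applies. On the null set, let $A_t:=0$.
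\end{proof}

\section{The generators in finite dimensions}\label{sec:fd}

In this section, $H=\reals^d$. We show that every trajectory is then a solution and that the generator is unique, and we determine which pairs $(\mu,A)$ occur. The basic fact is that integral solutions, in the spirit of B\'enilan \cite{ben72}, are solutions.

\begin{lemma}\label{lem:int}
Let $y^i$ be countably many solutions with forcings $\rho^i$ on intervals $I_i$, such that $D_t=\cl\{y^i_t\mid t\in I_i\}$ for all $t$. Let $x$ be a continuous selection of $D$ on a compact interval $I$ such that
\begin{equation}\label{eq:int}
|x_t-y^i_t|^2\le|x_s-y^i_s|^2-2\int_s^t(x-y^i)\cdot d\rho^i
\end{equation}
for all $i$ and all $s<t$ in $I\cap I_i$. Then $x$ is a solution.
\end{lemma}

\begin{proof}
By \eqref{eq:en} and \eqref{eq:int}, the functions $|y^i-y^j|^2$ and $|x-y^i|^2$ are BV. Assume that $t\in I$ is not an endpoint of $I$ or of any $I_i$. Choose finitely many $y^i$ whose values at $t$ form an affine basis of the affine hull of $D_t$. They are defined and affinely independent on a compact interval $I'\subseteq I$ that contains $t$ and has rational endpoints. On $I'$, let $p$ be the projection of $x$ on their affine hull. Its barycentric coordinates are $C^1$ functions of the squared distances, so $p\in\V(I')$. The compact set $\{x=p\}$ contains $t$. Countably many such sets and points cover $I$, so $x\in\V(I)$.

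Choose one $\nu\perp\mu$ such that $-dx=\xi\,d\mu+\eta\,d\nu$ and $\rho^i-dy^i=\xi^id\mu+\eta^id\nu$ for all $i$. Differentiating \eqref{eq:int} gives
\[
(x-y^i)\cdot(\xi-\xi^i)\ge0\quad\mu\text{-a.e.},\qquad(x-y^i)\cdot(\eta-\eta^i)\ge0\quad\nu\text{-a.e.}
\]
It remains to apply Lemma~\ref{lem:dense} to $A_t$ and to $N_{D_t}$.
\end{proof}

\begin{theorem}\label{thm:all}
If $(\mu,A)$ generates a flow $U$ in $\reals^d$, then every trajectory of $U$ is a solution, and the operator $\A$ is uniquely determined by $U$.
\end{theorem}

\begin{proof}
Approximating the trajectories in \eqref{eq:cast} by solutions, we may assume that they are solutions. Lemma~\ref{lem:int} then gives the first claim. Given another generator $(\mu',A')$, we may assume that $\mu'=\mu$ by enlarging both measures as in Section~\ref{sec:max}, which does not change the solutions. The trajectories in \eqref{eq:cast} are solutions for both generators, so $A=A'$ $\mu$-a.e., by Lemma~\ref{lem:dense}.
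\end{proof}

We call $D$ {\em continuous} if it is isc and has a closed graph. A flow is {\em continuous} if $U(t,s)v$ is jointly continuous on $\{(t,s,v)\mid s\le t,\ v\in D_s\}$. In the next theorem, a density condition like that of Theorem~\ref{thm:max} takes the place of the usual range condition. The forcings need not be small.

\begin{theorem}\label{thm:gen}
Let $A$ be a monotone integrand on $\reals^d$ with continuous $D$. Then $(\mu,A)$ generates a continuous flow if and only if, for every $t$, the values at $t$ of the solutions with arbitrary forcing that are defined on a neighborhood of $t$ in $T$ are dense in $D_t$.
\end{theorem}

\begin{proof}
Assume that $(\mu,A)$ generates a continuous flow $U$. For $t>0$ and $v\in D_t$, there are $v_s\in D_s$ with $v_s\to v$ as $s\uparrow t$, and then $U(t,s)v_s\to v$. Together with Theorem~\ref{thm:all}, this proves the necessity, the case $t=0$ being trivial.

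Conversely, countably many $(y^i,\rho^i,I_i)$ suffice in the density condition, by the Lindel\"of property. Fix $s<1$ and $v\in D_s$. Given $n$, let $\lambda:=\sum_{i\le n}|\rho^i|$. Take a partition $(t_k)$ of $[s,1]$, of mesh at most $1/n$, that contains the endpoints of $I_1,\dots,I_n$ lying in $[s,1]$. Let $\omega$ be the largest oscillation of $y^1,\dots,y^n$ over the intervals of the partition. Refining if necessary, we have $2\omega\lambda(T)\le1/n^2$. Write
\[
y^i_k:=y^i_{t_k},\qquad r^i_k:=\rho^i([t_k,t_{k+1}]),\qquad\epsilon_k:=2\omega\lambda([t_k,t_{k+1}]).
\]
For $i,j\le n$ with $[t_k,t_{k+1}]\subseteq I_i\cap I_j$, inequality \eqref{eq:en} gives
\[
|y^i_{k+1}-y^j_{k+1}|^2\le|(y^i_k+r^i_k)-(y^j_k+r^j_k)|^2+2\epsilon_k.
\]
So the map $(y^i_k+r^i_k,\sqrt{\epsilon_k}\,e_i)\mapsto y^i_{k+1}$, where $(e_i)$ is the standard basis of $\reals^n$, is nonexpansive. By Kirszbraun's theorem followed by a projection, it extends to a nonexpansive map of $\reals^d\times\reals^n$ into $D_{t_{k+1}}$. Starting from $x_0:=v$, let $x_{k+1}$ be the image of $(x_k,0)$. Then
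\begin{equation}\label{eq:disc}
|x_{k+1}-y^i_{k+1}|^2\le|x_k-y^i_k-r^i_k|^2+\epsilon_k.
\end{equation}
Since $\sum\epsilon_k\le1/n^2$, induction gives, for $i\le n$ and $[t_k,t_l]\subseteq I_i$,
\begin{equation}\label{eq:disc2}
|x_l-y^i_l|\le|x_k-y^i_k|+|\rho^i|([t_k,t_l])+1/n.
\end{equation}

The relative interiors in $T$ of finitely many $I_i$ cover $T$. By \eqref{eq:disc2}, the points $(t_k,x_k)$ therefore stay, for all large $n$, in one compact subset of the graph of $D$. Given $\gamma>0$, compactness yields $\delta>0$ and finitely many indices $i$ such that every $(t,u)$ in this subset satisfies $|u-y^i_t|<\gamma$ and $[t,t+\delta]\cap T\subseteq I_i$ for one of them. Decreasing $\delta$, we get from \eqref{eq:disc2} that $|x_l-x_k|\le3\gamma$ whenever $0\le t_l-t_k\le\delta$ and $n$ is large. By the Arzel\`a--Ascoli theorem, a subsequence of the piecewise linear interpolations converges uniformly to a continuous selection $x$ of $D$ that starts from $v$ at time $s$. Since $\rho^i$ is atomless, $\sum_k|r^i_k|^2\to0$. Expanding and summing \eqref{eq:disc}, we thus obtain \eqref{eq:int} in the limit. By Lemma~\ref{lem:int}, $x$ is a solution, so $(\mu,A)$ generates a flow.

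To prove continuity, fix $(s,v)$ and $\gamma>0$, and choose $y^i$ defined near $s$ with $|y^i_s-v|<\gamma$. By \eqref{eq:en2}, there is a compact interval $I$, which is a neighborhood of $s$, on which every trajectory with initial data close to $(s,v)$ stays within $3\gamma$ of $v$. After $I$, the distances between these trajectories do not increase. Since $U(\cdot,s)v$ is continuous and $\gamma$ was arbitrary, $U$ is continuous.
\end{proof}

For domains with interior, the generators are exactly the operators of Theorem~\ref{thm:max}. Existence in the related Skorokhod problem with a fixed operator is due to C\'epa \cite{cep98}.

\begin{corollary}\label{cor:solid}
Let $D:T\rightrightarrows\reals^d$ be continuous and closed convex-valued, with $\inte D_t\ne\emptyset$ for all $t$.
\begin{enumerate}
\item A pair $(\mu,A)$ with $\cl\dom A=D$ generates a continuous flow with BV trajectories if and only if $\A$ is maximal monotone.
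\item For every continuous flow $U$ on $D$ and every $\epsilon>0$, there is an $\epsilon$-frame $Q$ such that $U^Q$ has BV trajectories and is generated by a pair $(\mu,A)$ with maximal monotone $\A$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $(\mu,A)$ generates a continuous flow with BV trajectories, the trajectories used in the first paragraph of the previous proof give local pairs. So condition 3 of Theorem~\ref{thm:max} holds. Conversely, assume that condition, and let $v\in\inte D_t$. There are finitely many local pairs whose convex hull contains a fixed ball around $v$ at all times near $t$. By \eqref{eq:simplex} in the appendix, a measurable selection $\xi$ of $A(v)$ is integrable near $t$. The constant function $v$ is thus a solution with forcing $\xi\mu$ near $t$, and Theorem~\ref{thm:gen} applies. For a trajectory $x$, the function $|x-v|^2$ is BV near $t$, by \eqref{eq:en}. Using $d+1$ affinely independent points $v$, we see that $x$ is BV.

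To prove 2, note as before that each $t$ has a neighborhood on which some $d+1$ trajectories are defined and affinely independent. Divide $T$ into finitely many compact intervals of this kind. On each, the Gram--Schmidt procedure gives a continuous path $P$ of isometries of $\reals^d$ such that the coordinates of $Px$ are $C^1$ functions of the squared distances among $x$ and these trajectories. Thus $Px$ is BV for every trajectory $x$. Composing with constant isometries, we make $P$ continuous on $T$. Let $S$ be a Lipschitz path in the Lie group of isometries that is uniformly close to $P^{-1}$. Then $Q:=SP$ is an $\epsilon$-frame and $U^Q$ has BV trajectories. The construction of $(\mu,A)$ in the proof of Theorem~\ref{thm:main} gives a generator, and part 1, applied to $QD$, gives maximality.
\end{proof}

The following examples show that the frame, the clock and the class $\V$ are all needed in Theorem~\ref{thm:main}.

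\begin{example}
Let $w$ be a continuous real function that is BV on no interval. By Baire's theorem, $w\notin\V(T)$. The flow $v\mapsto v+w_t-w_s$ on $\reals$ therefore has no generator. The flow that rotates $\reals^2$ by the angle $w_t-w_s$ has none after any translation of the frame, since the difference of two distinct trajectories is BV on no interval. If $k$ is the Cantor function, the flow $v\mapsto e^{k_s-k_t}v$ does not have two distinct absolutely continuous trajectories on $T$ in any frame.
\end{example}

\begin{example}
There is a flow in $\reals^3$, with continuous $D$, for which no frame and no clock make a dense set of trajectories BV. Let $z$ be continuous on $T$ with $z_1=0$, and let it pass linearly on $[0,1)$ through the values $1/n$ and $1/(10n)$ in turn, $n=1,2,\dots$. The variation $V_t$ of $z^2$ on $[0,t]$ is finite. Let $a>4V_1$ and $r_t:=\sqrt{a-2V_t}$, and let $D_t$ be the convex hull of
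\[
(\pm r_t,0,z_t),\qquad(0,\pm r_t,-z_t).
\]
The squared distances $4r^2$ and $2r^2+4z^2$ between these vertices are nonincreasing. By Lemma~\ref{lem:ext}, Theorem~\ref{thm:max} and Corollary~\ref{cor:solid}, the vertices are trajectories of a flow on $D$ generated by one integrand $A$ on every $[0,b]$, $b<1$. Each trajectory converges as $t\to1$, because its cluster points lie in $D_1$ and have the same distances to the vertices. So we have a flow on $T$.

The volume of $D_t$ is $cr_t^2z_t$ for a constant $c>0$. A trajectory that starts within $\gamma$ of a vertex stays within $\gamma$ of it, so its barycentric coordinate at that vertex is at least $1-\gamma/r_t$. For small $\gamma$, four such trajectories, one for each vertex, span at least half of the volume of $D_t$. The volume they span is thus at least $ca/(4n)$ when $z=1/n$, and at most $ca/(10n)$ when $z=1/(10n)$. It has infinite variation and does not depend on the frame, so the four trajectories cannot all be BV.
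\end{example}

\section{Appendix}

The first lemma is a measurable version of the following extension theorem of Debrunner and Flor; see \cite[Th\'eor\`eme~2.1]{bre73}. If $S\subseteq H$ is nonempty, closed and convex, $G\subseteq S\times H$ is monotone and $q\in H$, then there is a $v\in S$ such that $G\cup\{(v,q-v)\}$ is monotone.

\begin{lemma}\label{lem:ext}
Let $\mu$ be a finite Borel measure on a compact metric space $T$. Let $(y^i,\xi^i):T_i\to H\times H$ be countably many Borel functions on Borel sets that cover $T$. Assume that $G_t:=\{(y^i_t,\xi^i_t)\mid t\in T_i\}$ is monotone for $\mu$-almost every $t$, and let $S_t:=\cl\co\{y^i_t\mid t\in T_i\}$. Then there is a monotone integrand $A$ with $G_t\subseteq\gph A_t$ $\mu$-a.e.\ and $\cl\dom A_t=S_t$ for every $t$.
\end{lemma}

\begin{proof}
Let $(q_k)$ be dense in $H$. We choose Borel functions $v^k$ inductively so that, for almost every $t$, $v^k_t\in S_t$ and $G_t\cup\{(v^l_t,q_l-v^l_t)\mid l\le k\}$ is monotone. At each step, the admissible pairs $(t,v)$ form a Borel set whose sections are almost all nonempty. So $v^k$ exists by the von Neumann--Aumann selection theorem \cite[Theorem~III.22]{cv77}.

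Outside a Borel null set, $q_k\mapsto v^k_t$ is firmly nonexpansive, and it extends by continuity to a firmly nonexpansive $J_t:H\to S_t$. By Minty's theorem, $A_t:=J_t^{-1}-\Id$ is maximal monotone. Each element of $G_t$ is monotonically related to $\gph A_t$ and hence belongs to it. Since $\cl\dom A_t$ is convex, it equals $S_t$. On the null set, let $A_t:=N_{S_t}$. Its resolvent is the projection on $S_t$, which is Borel in $t$.
\end{proof}

Now let $B$ be maximal monotone on $\reals^d$ and $S:=\cl\dom B$. Assume that $(u^a,\eta^a)$ are finitely many points of $\gph B$ such that $\co\{u^a\}$ contains the ball of radius $r$ around $u$ in the affine hull of $S$. By monotonicity, the component $\bar\eta$ parallel to $S$ of any $\eta\in B(u)$ satisfies
\begin{equation}\label{eq:simplex}
r|\bar\eta|\le\max_a(u^a-u)\cdot\eta\le\max_a|u^a-u||\eta^a|.
\end{equation}
The second lemma is a form of the familiar fact that $B$ is determined by a selection on a dense subset of its domain.

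\begin{lemma}\label{lem:dense}
Let $G\subseteq\gph B$ have first components dense in $S$. For $v\in S$ and $\xi\in\reals^d$,
\[
c:=\inf_{(u,\eta)\in G}(v-u)\cdot(\xi-\eta)\le0,
\]
with equality if and only if $\xi\in B(v)$.
\end{lemma}

\begin{proof}
For $G=\gph B$, this is maximality. It therefore suffices to show that $(v-v')\cdot(\xi-\xi')\ge c$ for every $(v',\xi')\in\gph B$. Take $(v^0,\xi^0)\in G$ with $v^0\in\rint S$ and positive $\alpha,\beta,\gamma$ with sum one. Then $u:=\alpha v+\beta v'+\gamma v^0\in\rint S$. Choose $(u_k,\eta_k)\in G$ with $u_k\to u$. The definition of $c$ and monotonicity give
\[
\alpha(v-u_k)\cdot\xi+\beta(v'-u_k)\cdot\xi'+\gamma(v^0-u_k)\cdot\xi^0-(u-u_k)\cdot\eta_k\ge\alpha c.
\]
The last term on the left tends to zero, by \eqref{eq:simplex}. Letting $k\to\infty$ and then $\gamma\to0$, we get $\beta(v-v')\cdot(\xi-\xi')\ge c$ for every $\beta\in(0,1)$. Now let $\beta\to1$.
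\end{proof}

\end{document}
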